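# Minimum Update Rates for Optimal Version Age in Erasure Mesh Networks with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acknowledgments allow relays to skip redundant transmissions without increasing the Version Age of Information (VAoI). The resulting update rates have been computed for line networks, but their dependence on network size and topology is not understood. We study the minimum rates that keep VAoI optimal at every node of a network of independent erasure links with ideal feedback.

For finite networks with bounded degree, in which the clusters of simultaneously successful links have bounded mean size, we prove that a node needs only $O(R^{-1/2})$ receptions per slot, where $R$ is its effective resistance to the source. If such a network is planar and its success probabilities are bounded below, its $N$ nodes need $O(N/\sqrt{\ln N})$ transmissions per slot in total. On the square mesh we locate a phase transition: the required fraction of active links vanishes below the oriented percolation threshold and stays positive above it. On a directed mesh with perfect links in one direction, the required rate decays with distance with exponent $1/3$ in an explicit sector. The proofs rest on two-sided bounds, valid for every topology, that relate update rates to the stationary age distribution.

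## I. Introduction

A network that transmits on every link in every slot keeps its nodes as fresh as its channels allow. Many of these transmissions repeat a version that the receiver already holds. A basic design question is how many are necessary.

Delfani and Pappas [1] posed this question for the VAoI metric [2] as the lower level of a bi-level problem: minimize the update rates of the relays while preserving the best achievable VAoI. For a line network, they obtained the rate of the first relay in closed form. They obtained the remaining rates from a Markov chain whose size grows exponentially with the number of hops. This leaves open how the rates scale, and what happens when several routes are available.

In a mesh, two effects compete. Newer versions overtake older ones, which thins the stream of updates. Alternative routes let a version bypass a stalled link, which protects it from being overtaken. We determine which effect prevails in several broad classes of networks.

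### A. Main Contributions

All results assume independent erasure links and ideal feedback.

- We reduce the minimum update rates to the rate $\rho_v$ at which node $v$ changes version under always-update forwarding. On every topology, the stationary age distribution and the source statistics determine $\rho_v$ within a logarithmic factor (Theorem 1).
- For finite networks with bounded degree and bounded mean cluster size, we bound $\rho_v$ by the inverse square root of a resistance (Theorem 2).
- If in addition the success probabilities are bounded below, the total rate is $O(N/\sqrt{\ln N})$ on every planar network. Lossy corridors of bounded width need $\Theta(\sqrt N)$, the smallest possible order (Theorem 3).
- On the square mesh, the required fraction of active links vanishes for $p<\vec p_c$ and does not vanish for $p>\vec p_c$, where $\vec p_c$ is the oriented percolation threshold (Theorem 4).
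- On a directed mesh with perfect vertical links, $\rho_v=m^{-1/3+o(1)}$ at horizontal distance $m$ in directions below an explicit slope. Above that slope, almost every version is delivered (Theorem 5).

### B. Related Works

For general networks with memoryless links, age-optimal service is studied in [3], and age moments and distributions in [2], [4]. Maranzatto and Michelen [5] identified the stationary age in Poisson gossip with a first-passage percolation (FPP) time. That identity describes one node at one time. An update rate depends on two consecutive times, so it needs an additional argument. Ours uses the conditional correlation inequality of van den Berg, Häggström, and Kahn [6]. On a line, the exponent $1/2$ is the familiar decay exponent of coalescing random walks [7].

Logarithmic lower bounds on planar FPP fluctuations appear in [8]–[10]. Elboim [11] proved a small-ball bound of order $(\ln n)^{-1/2}$ for absolutely continuous weights. We borrow from this literature the idea of spreading a perturbation over many scales. Our Lemma 1 treats geometric weights on arbitrary graphs and controls the mean hazard rate, which is the quantity that bounds update rates.

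The role of oriented percolation in FPP goes back to Durrett and Liggett [12]. The static model behind Theorem 5 belongs to the solvable family studied in [13]–[16], in which the fluctuation exponent $1/3$ is classical. Our contribution there is the corresponding law for the stationary stream of updates.

## II. System Model and Formulation

### A. Links and Versions

The network is a finite or countable directed graph in which every node has finite degree. Every node is reachable from node $0$, and links into node $0$ are ignored. Link $e$ can deliver a packet in slot $t\in\mathbb Z$ if $h_e(t)=1$. The variables $h_e(t)\sim\mathrm{Bernoulli}(p_e)$, with $0<p_e\le1$, are independent across links and slots.

Node $0$ holds a nondecreasing integer version $V_0(t)$. We call $t$ an *injection time* if $V_0(t)>V_0(t-1)$. The injection times form a stationary, almost surely nonempty set of rate $\lambda$, and the source process is independent of the links. Let $G\ge1$ be the distance from an injection time to the preceding one, conditioned on an injection at time $0$.

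Bernoulli version generation gives $\lambda=p_g$ and geometric $G$. The threshold and randomized sources of [1] are also covered in steady state, with their first relay as our node $0$.

Each node stores its newest version. If $\mathrm a_e(t)\in\{0,1\}$ indicates a transmission, then

$$V_v(t+1)=\max\big(\{V_v(t)\}\cup\{V_u(t):\mathrm a_{uv}(t)h_{uv}(t)=1\}\big).$$

### B. Forwarding Policies and ACK Feedback

A policy may use the source process, all past channel states, and private randomness. Two policies play a special role.

- *Always-update:* $\mathrm a_e(t)=1$. We denote its steady-state versions by $V_v^*(t)$.
- *VAoI-aware:* $\mathrm a_{uv}(t)=\mathbf 1\{V_u(t)>V_v(t)\}$. Each node acknowledges a new version to its in-neighbors, instantly and without error.

All policies start from the state $V^*(0)$. By induction, $V_v(t)\le V^*_v(t)$ for all $t\ge0$.

### C. Metrics: Update Rate and Excess VAoI

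The VAoI of a node is the number of versions by which it lags the source. The update rate of a link and the excess VAoI of a node are

$$\bar\eta_e=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[\mathrm a_e(t)],\qquad 
\varepsilon_v=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[V_v^*(t)-V_v(t)].$$

We also define the *delivery rate*

$$\rho_v=\mathbb P\big(V^*_v(t+1)>V^*_v(t)\big).$$

### D. Problem Formulation

Call a policy *lossless* if $\varepsilon_v=0$ for every $v$. We seek the smallest update rates among lossless policies. This is the network version of problem $\mathcal P_2$ in [1].

**Proposition 1.** Let $\bar\eta^*_e$ denote the rates of the VAoI-aware policy.

1. This policy is lossless, and $p_{uv}\bar\eta^*_{uv}\le\rho_v$.
2. Every policy satisfies $\sum_u p_{uv}\bar\eta_{uv}\ge\rho_v-\varepsilon_v$ for $v\neq0$.
3. If all $p_e<1$, every lossless policy satisfies $\bar\eta_e\ge\bar\eta_e^*$ on every link.

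*Proof.* See Appendix A.

Let $d$ be the maximum degree of the underlying undirected graph, and let $p_{\min}=\inf_e p_e$. For a finite set $\mathcal U$ of nodes other than $0$, let $\bar\eta(\mathcal U)$ be the infimum, over lossless policies, of the total rate on links into $\mathcal U$. Proposition 1 gives

$$\sum_{v\in\mathcal U}\rho_v\le\bar\eta(\mathcal U)\le\frac d{p_{\min}}\sum_{v\in\mathcal U}\rho_v.\tag{1}$$

*Remark.* Ordinary per-link ACKs give similar totals. If $u$ sends each new version until it is acknowledged or replaced, the policy is lossless and $p_{uv}\bar\eta_{uv}\le\rho_u$.

## III. Update Rates and the Stationary Age Distribution

Form a space-time graph with vertices $(u,t)$. The storage arcs $(u,t)\to(u,t+1)$ are always open. The arc $(u,t)\to(v,t+1)$ is open when $h_{uv}(t)=1$. Write $\leadsto$ for the existence of an open path, and set

$$L_v(t)=\max\{s:(0,s)\leadsto(v,t)\},\qquad A_v(t)=t-L_v(t).$$

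Then $V_v^*(t)=V_0(L_v(t))$, and the age $A_v(t)$ is stationary.

Let $W_e$ be independent, with $\mathbb P(W_e=j)=p_e(1-p_e)^{j-1}$ for $j\ge1$. As in [5],

$$A_v\overset{d}{=}\min_{\gamma:0\to v}\sum_{e\in\gamma}W_e.\tag{2}$$

Indeed, by memorylessness, the set reached from $(0,0)$ by time $k$ and the FPP ball of radius $k$ are Markov chains with the same transitions.

Fix $v\ne0$ and define

$$f(k)=\mathbb P(A_v=k),\qquad S(k)=\mathbb P(A_v\ge k),\qquad r(k)=f(k)/S(k).$$

Sums involving the hazard rate $r$ run over $k\ge1$ with $S(k)>0$. With $G$ independent of $A_v$, put

$$q(k)=\mathbb P(k\le A_v<k+G),\qquad Q=\sup_{k\in\mathbb Z}q(k).$$

**Theorem 1.** In every network, $r$ is nondecreasing and

$$Q\ \le\ \frac{\rho_v}{\lambda}\ \le\ \sum_k r(k)q(k)\ \le\ Q\ln\frac eQ.\tag{3}$$

The lower bound is attained by a single link. The logarithm cannot be removed: for every $n$ there is a network with $\lambda=1$, $Q=1/n$, and $\rho_v\ge Q\ln(1/Q)$.

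*Proof.* See Appendix B.

A version change requires a change of $L_v$. The rate of those changes is the delivery rate for $G\equiv1$. Writing $f_{\max}=\max_kf(k)$ and $\Gamma_v=\sum_kf(k)r(k)$, we obtain

$$\lambda f_{\max}\le\rho_v\le\Gamma_v\le f_{\max}\ln(e/f_{\max}).\tag{4}$$

For example, take two hops with $p_e=1/2$ and $\lambda=1$. Then $f_{\max}=1/4$ and $\Gamma_v=\frac12\ln2\approx0.347$. The exact delivery rate, from the first-relay formula in [1], is $1/3$.

## IV. Update Rates and Network Geometry

In representation (2), call a link *fast* if $W_e=1$ and *slow* otherwise. The set of fast links has the same law as the set of links that succeed in one slot. Let $\gamma$ be a minimizing path, with ties broken by a fixed rule.

**Lemma 1.** Let $M_e\ge0$ be bounded random variables, only finitely many of them nonzero. Suppose each $M_e$ is a function of the weights other than $W_e$. Define

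$$U=\sum_eM_e(p_eW_e-1),\qquad D=\Big(1-\sum_{e\in\gamma,\ e\text{ slow}}M_e\Big)_+.$$

Then $\Gamma_v\le(\mathbb EU^2)^{1/2}+\mathbb ED$. The same inequality holds for undirected FPP.

*Proof.* See Appendix C.

### A. The Resistance Bound

Consider a finite network. Let $C^+(u)$ be the set of nodes reachable from $u$ along fast links. Let $C^-(u)$ be the set of nodes that reach $u$ along fast links. Both sets contain $u$. The *mean cluster size* is

$$\chi=\max_u\max\{\mathbb E|C^+(u)|,\ \mathbb E|C^-(u)|\}.$$

If the incoming probabilities and the outgoing probabilities at each node each sum to at most $b<1$, path counting gives $\chi\le1/(1-b)$.

Define the vertex extremal length $R_v$ by

$$\frac1{R_v}=\min\Big\{\sum_u\mu_u^2:\ \mu\ge0,\ \sum_{u\in\pi}\mu_u\ge1\text{ for every path }\pi:0\to v\Big\}.$$

Let $R_{\rm eff}(0,v)$ be the effective resistance in the underlying undirected graph with unit resistors. Then $R_v\ge R_{\rm eff}(0,v)/2$. To see this, take the unit voltage $\varphi$ between $0$ and $v$, and set $\mu_u=\max_{w\sim u}|\varphi(w)-\varphi(u)|$.

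**Theorem 2.** In every finite network, a node $v$ at hop distance $n_v\ge1$ satisfies

$$\frac{\lambda\,p_{\min}^{3/2}}{9\sqrt{n_v}}\ \le\ \rho_v\ \le\ \frac{3d\chi^3}{\sqrt{R_v}}.\tag{5}$$

*Proof.* See Appendix D.

The upper bound does not involve $\lambda$. However fast the source changes, a node that is electrically far from it needs few receptions, provided $d$ and $\chi$ are bounded.

### B. Total Update Rate

A *corridor of width $w$* has at most $w$ nodes at each hop distance from the source, and its links join only equal or consecutive distance levels. A line has width one.

**Theorem 3.** Consider a finite network with $N\ge2$ nodes besides the source. Let $\bar\eta_{\rm tot}$ be its minimum total lossless rate.

1. Every such network has $\bar\eta_{\rm tot}\ge\frac19\lambda p_{\min}^{3/2}\sqrt N$.
2. A corridor of width $w$ with all $p_e\le p_{\max}<1$ has $\bar\eta_{\rm tot}\le C(w,p_{\min},p_{\max})\sqrt N$.
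3. Every planar network has
$$\bar\eta_{\rm tot}\le C(d)\,\frac{\chi^3}{p_{\min}}\,\frac N{\sqrt{\ln N}}.$$

*Proof.* See Appendix E.

Always-update forwarding uses at least $N$ transmissions per slot. In planar networks with $d$, $\chi$, and $1/p_{\min}$ bounded, feedback therefore removes all but a vanishing fraction of them at no cost in VAoI.

## V. Update Rates in Two-Dimensional Meshes

### A. A Phase Transition on the Square Mesh

Consider $\mathbb Z^2$ with the source at the origin. Neighbors are joined in both directions by independent links with success probability $p\in(0,1)$. Let $|v|$ be the $\ell^1$ norm, and let $\mathcal B_n=\{v:1\le|v|\le n\}$. Denote by $\vec p_c$ the critical probability of oriented bond percolation on $\mathbb Z^2$, numerically about $0.645$.

**Theorem 4.** With constants depending on $p$ and $\lambda$:

1. If $p<\vec p_c$, then $\rho_v\le C/\sqrt{\ln(2+|v|)}$ for all $v$, and $\bar\eta(\mathcal B_n)=O(n^2/\sqrt{\ln n})$.
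2. If $p>\vec p_c$, then $\bar\eta(\mathcal B_n)=\Theta(n^2)$.

*Proof.* See Appendix F.

Thus better links can increase the order of the traffic needed for optimal VAoI. Above the threshold, a version has a positive probability of advancing one hop per slot forever, and along such a route it cannot be overtaken. By Proposition 1, the quadratic lower bound persists if every node tolerates a sufficiently small constant excess VAoI.

### B. The Decay Exponent on a Mesh with Perfect Vertical Links

Now let the nodes be $(i,j)\in\mathbb N_0^2$, with source $(0,0)$. The links $(i,j)\to(i,j+1)$ never fail. The links $(i,j)\to(i+1,j)$ succeed with probability $p\in(0,1)$. This idealizes a satellite mesh with reliable links within orbital planes and lossy links between them. Write $\bar p=1-p$.

**Theorem 5.** Let $v=(m,n-1)$, where $m\to\infty$ and $n/m\to\beta\in(0,\infty)$.

1. If $\beta<\bar p/p$, there are $c,C>0$, depending on $p,\beta,\lambda$, such that for all large $m$,
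$$c\,m^{-1/3}\le\rho_v\le C\,m^{-1/3}(\ln m)^{3/2}.$$
2. If $\beta>\bar p/p$, then $\rho_v\to\lambda$.

*Proof.* See Appendix G.

In the first sector, route diversity changes the decay exponent from the corridor value $1/2$ to $1/3$.

## VI. Conclusion

We related the minimum update rates that preserve optimal VAoI to the age distribution, and through it to network geometry. This gave a resistance bound, sublinear total traffic in planar networks under degree and link conditions, a phase transition on the square mesh, and the exponent $1/3$ in a solvable mesh.

We have not treated $p=\vec p_c$ on the square mesh or determined the true decay order for $p<\vec p_c$. We also do not know whether the logarithmic factor in Theorem 5 can be removed.

## Appendix A: Proof of Proposition 1

*Part 1.* The VAoI-aware policy omits only transmissions that cannot change the receiver's version, so it reproduces $V^*$. If it transmits on $(u,v)$, then with conditional probability $p_{uv}$ the packet arrives and changes $V_v^*$. Hence $p_{uv}\bar\eta^*_{uv}\le\rho_v$.

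*Part 2.* Suppose $V_v^*(t+1)>V_v^*(t)$. Since $V_v(t)\le V_v^*(t)$, either $v$ receives a packet in slot $t$ or $V_v(t+1)<V_v^*(t+1)$. Thus

$$\rho_v\le\sum_up_{uv}\mathbb E[\mathrm a_{uv}(t)]+\mathbb E[V_v^*(t+1)-V_v(t+1)].$$

Averaging over $t$ proves the claim.

*Part 3.* Let $\kappa>0$ be the probability that $e=(u,v)$ is the only link into $v$ with $h(t)=1$. Suppose this happens while $V_u^*(t)>V_v^*(t)$ and $\mathrm a_e(t)=0$. Then $V_v(t+1)<V_v^*(t+1)$. The channel event is independent of the other two conditions, so $\kappa(\bar\eta_e^*-\bar\eta_e)\le\varepsilon_v=0$. ∎

## Appendix B: Proof of Theorem 1

We omit the index $v$.

*A correlation inequality.* Theorem 3.2 of [6] concerns directed percolation with independent arcs. It states that, conditioned on $B=\{x\not\leadsto y\}$, increasing functions of the forward cluster of $x$ are positively correlated. We deduce that, for any vertices $x',y'$,

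$$\mathbb P(x\leadsto y',\ x'\leadsto y\mid B)\le\mathbb P(x\leadsto y'\mid B)\,\mathbb P(x'\leadsto y\mid B).\tag{6}$$

Condition on the vertex set $\mathcal C\not\ni y$ of that cluster. Arcs with tails outside $\mathcal C$ keep their original law, and an open path to $y$ must avoid $\mathcal C$. The conditional probability of $x'\leadsto y$ is therefore a decreasing function of $\mathcal C$. The indicator of $x\leadsto y'$ is an increasing function of $\mathcal C$. This proves (6).

*Lower bound.* Let $\sigma(t)$ be the first injection time after $L(t)$. The version at $v$ changes in slot $t$ exactly when $L(t+1)\ge\sigma(t)$, or equivalently when $\sigma(t+1)\ne\sigma(t)$.

Fix $k\in\mathbb Z$ and put $s=t+1-k$. The event $\sigma(t)=s$ means that $s$ is an injection time, with preceding injection $s-g$ for some $g$, and that $k\le A(t)<k+g$. Hence

$$\mathbb P(\sigma(t)=t+1-k)=\lambda q(k).$$

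Distinct times satisfying this equality have distinct values of $\sigma$. In any time interval, their number is at most one plus the number of version changes. Taking expectations and time averages gives $\lambda q(k)\le\rho$.

*Upper bound.* Since $A(t+1)\ge1$, a version change requires $k\ge1$. Condition on consecutive injections at $s-g$ and $s$. Apply (6) with

$$x=(0,s),\quad y=(v,t),\quad x'=(0,s-g),\quad y'=(v,t+1).$$

By stationarity,

$$\mathbb P(B)=S(k),\quad\mathbb P(B,\ x\leadsto y')=f(k),\quad\mathbb P(B,\ x'\leadsto y)=\mathbb P(k\le A<k+g).$$

The intersection of $B$, $\{x\leadsto y'\}$, and $\{x'\leadsto y\}$ is the event that $\sigma(t)=s$ and the version changes. Its probability is at most $r(k)\mathbb P(k\le A<k+g)$. Averaging over injections and summing over $k$ gives $\rho\le\lambda\sum_kr(k)q(k)$.

Since $q(k)\le\min\{S(k),Q\}$ and $f(k)=S(k)-S(k+1)$,

$$\sum_kr(k)q(k)\le\sum_kf(k)\min\{1,Q/S(k)\}\le\int_0^1\min\{1,Q/z\}\,dz=Q\ln\frac eQ.$$

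*Monotonicity.* Inequality (6) remains true when both events are complemented. Take $g=1$. The event $x'\not\leadsto y'$ has probability $S(k+2)$, and it implies $B$ and both complements. Thus $S(k+2)S(k)\le S(k+1)^2$, so $r$ is nondecreasing.

*Sharpness.* For a single link, $r(k)=p$ and $q(k)=(1-p)^{k-1}Q$ for $k\ge1$. The first two inequalities in (3) are then equalities.

For the logarithm, inject in every slot and join $0$ to $v$ by $n$ disjoint routes. Route $j$ has $j$ hops. Its first link has success probability $p_j$, and its other links are perfect. Choose the $p_j$ so that

$$\prod_{j\le k}(1-p_j)=\frac{n-k}{n-k+1},\qquad 1\le k\le n.$$

Then $r(k)=1/(n-k+1)$, so $A$ is uniform on $\{1,\dots,n\}$. On $B$, the event $x'\leadsto y$ is decided by slot $s-1$. Both $B$ and $x\leadsto y'$ are decided by later slots. Hence (6) is an equality, and $\rho=\frac1n\sum_{j=1}^n\frac1j\ge\frac{\ln n}n$. ∎

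## Appendix C: Proof of Lemma 1

Let $A$ denote the minimum in (2), and put $\xi_e=p_eW_e-1$. Fix $k$ and all weights except $W_e$. Then $\{A\ge k\}=\{W_e>j\}$ for some $j\in\{0,1,\dots,\infty\}$. By memorylessness,

$$\mathbb E[\xi_e\mathbf 1\{W_e>j\}]=j\,\mathbb P(W_e=j+1),$$

where both sides are zero for $j=\infty$.

If $A=k$ and $e$ is a slow link of $\gamma$, lowering $W_e$ by one makes $A<k$. In that case $W_e=j+1$ and $j\ge1$. Since $M_e$ does not depend on $W_e$,

$$\mathbb E[M_e\xi_e\mathbf 1\{A\ge k\}]\ge\mathbb E[M_e\mathbf 1\{A=k,\ e\in\gamma,\ e\text{ slow}\}].$$

Summing over $e$ gives

$$f(k)\le\mathbb E[U\mathbf 1\{A\ge k\}]+\mathbb E[D\mathbf 1\{A=k\}].$$

Multiply by $r(k)\le1$ and sum over $k$. With $H=\sum_{k\le A}r(k)$, this yields $\Gamma_v\le\mathbb E[UH]+\mathbb ED$. Moreover,

$$\mathbb EH=\sum_kr(k)S(k)=1,\qquad\mathbb EH^2\le2\sum_jr(j)\sum_{k\ge j}f(k)=2.$$

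Thus $\operatorname{Var}H\le1$. Since $\mathbb EU=0$, the Cauchy–Schwarz inequality gives $\mathbb E[UH]\le(\mathbb EU^2)^{1/2}$. The argument does not use link orientations. ∎

## Appendix D: Proof of Theorem 2

*Lower bound.* We use the standard linear variance bound, which goes back to [17]. Replacing $W_e$ by an independent copy $W'_e$ raises $A_v$ by at most $W'_e\mathbf 1\{e\in\gamma\}$. The Efron–Stein inequality gives

$$\operatorname{Var}A_v\le\frac{2\,\mathbb E|\gamma|}{p_{\min}^2}\le\frac{2\,\mathbb EA_v}{p_{\min}^2}\le\frac{2n_v}{p_{\min}^3}.$$

By Chebyshev's inequality, some set of at most $4\sqrt{\operatorname{Var}A_v}+1$ integers has probability at least $3/4$. Hence $f_{\max}\ge\frac19(p_{\min}^3/n_v)^{1/2}$, and (4) applies.

*Upper bound.* Let $\mu$ attain the minimum defining $R_v$, so that $\|\mu\|_2=R_v^{-1/2}$. For a link $e$ with tail $x$, set

$$M_e=\sum_u\mu_u\mathbf 1\{x\in C^+(u)\}.$$

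A simple path ending at $x$ uses no link leaving $x$. Hence $M_e$ does not depend on $W_e$.

Consider a node $u$ on $\gamma$. Either the rest of $\gamma$ is fast, so $u\in C^-(v)$, or the next slow link has its tail in $C^+(u)$. Therefore $D\le\sum_{u\in C^-(v)}\mu_u$, and

$$\mathbb ED\le\chi\|\mu\|_2.\tag{7}$$

Let $\Xi_x$ be the sum of $\xi_e=p_eW_e-1$ over the links leaving $x$. Then $U=\sum_u\mu_uY_u$, where $Y_u=\sum_{x\in C^+(u)}\Xi_x$.

Fix $u$. Condition on $\mathcal C=C^+(u)$ and on the weights of all links with tails in $\mathcal C$. The remaining weights keep their product law. For $x\notin\mathcal C$, the term $\mathbf 1\{x\in C^+(w)\}\Xi_x$ has conditional mean zero, because its indicator does not depend on links leaving $x$. Let $Z$ be the sum of $|\xi_e|$ over links with tails in $\mathcal C$. It follows that

$$|\mathbb E[Y_uY_w]|\le\mathbb E\big[Z^2\mathbf 1\{C^+(w)\cap\mathcal C\ne\emptyset\}\big].$$

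Any $w$ counted by this indicator reaches $\mathcal C$ along a possibly empty fast path whose links have tails outside $\mathcal C$. The conditional mean number of such $w$ is at most $\chi|\mathcal C|$.

Given the set of fast links, the second moment of $\xi_e$ is either $(1-p_e)^2$ or $p_e^2+1-p_e$. Both are at most one, so the conditional second moment of $Z$ is at most $d^2|\mathcal C|^2$. Combining these facts,

$$\sum_w|\mathbb E[Y_uY_w]|\le\chi\,\mathbb E[Z^2|\mathcal C|]\le\chi d^2\,\mathbb E|\mathcal C|^3.$$

The tree-graph argument of [18] gives $\mathbb E|\mathcal C|^3\le3\chi^5$. Indeed, three nodes of $\mathcal C$ are joined to $u$ by an outward tree. That tree splits into five link-disjoint, possibly empty paths, in one of three patterns. The van den Berg–Kesten inequality bounds each pattern's probability by the product of five connection probabilities. Summing from the leaves to the root gives five factors of $\chi$.

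Finally, $\mu_u\mu_w\le(\mu_u^2+\mu_w^2)/2$ yields $\mathbb EU^2\le3d^2\chi^6\|\mu\|_2^2$. By (4), (7), and Lemma 1,

$$\rho_v\le(\sqrt3\,d\chi^3+\chi)R_v^{-1/2}\le3d\chi^3R_v^{-1/2}.\qquad∎$$

## Appendix E: Proof of Theorem 3

*Part 1.* Use $n_v\le N$ in (5), and then (1).

*Part 2.* Put weight $1/n_v$ on every node at levels $1,\dots,n_v$. This shows $R_v\ge n_v/w$. All links between two consecutive levels are slow with probability at least $(1-p_{\max})^{2w^2}$, independently for different pairs of levels. Thus $\chi$ is bounded in terms of $w$ and $p_{\max}$. Also $d\le3w$ and $\sum_vn_v^{-1/2}\le2w\sqrt N$. Apply (5) and (1).

*Part 3.* We use the circle-packing resistance estimate underlying [19]. All constants depend only on $d$.

As in [19], extend the underlying graph to a triangulation of bounded degree. By inserting a triangle in one face, arrange that no original node lies on the outer face. Koebe's theorem represents the nodes by discs with disjoint interiors, with adjacent nodes corresponding to tangent discs. By the ring lemma [20], adjacent original nodes have comparable radii. Write $z_x$ and $\varrho_x$ for centers and radii, normalized so that $z_0=0$ and $\varrho_0=1$.

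Fix $v\ne0$, and let $u\in\{0,v\}$ have the smaller radius. Define

$$\ell=\ln\frac{|z_v|}{\varrho_u}\ge\ln2,\qquad\delta_x=\max\{|z_x-z_u|,\varrho_u\},\qquad\varphi(x)=\min\Big\{1,\frac{\ln(\delta_x/\varrho_u)}\ell\Big\}.$$

Then $|\varphi(v)-\varphi(0)|=1$ and $\varrho_x\le\delta_x$. For an original edge $xy$ with $\delta_x\le\delta_y$,

$$|\varphi(x)-\varphi(y)|\le\frac{C\varrho_x}{\ell\,\delta_x},$$

and the difference is zero if $\delta_x\ge e^\ell\varrho_u$.

The discs with $a\le\delta_x<2a$ lie within distance $4a$ of $z_u$. Comparing areas shows that they contribute at most $16$ to $\sum_x\varrho_x^2/\delta_x^2$. There are $O(\ell)$ relevant dyadic ranges, so $\varphi$ has Dirichlet energy at most $C/\ell$. Hence $R_v\ge R_{\rm eff}(0,v)/2\ge c\ell$.

Put $\Lambda=N^{1/8}$. If $\ell\le\ln\Lambda$, then $1+\varrho_v\le|z_v|\le\Lambda\min\{1,\varrho_v\}$. Such a disc has radius at least $1/\Lambda$ and lies within distance $2\Lambda$ of the origin. There are at most $4\Lambda^4=4\sqrt N$ such nodes, and for them we use $\rho_v\le1$.

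Every other node has $R_v\ge c\ln N$. Summing (5) and applying (1) completes the proof. ∎

## Appendix F: Proof of Theorem 4

The Markov chain argument for (2) also identifies $A_v$ in law with undirected FPP on $\mathbb Z^2$ with i.i.d. geometric weights. We use that representation.

*Part 1.* Theorem 2.3 of [21] applies to any weight law with unbounded support whose minimum is positive and has mass below $\vec p_c$. In our case it provides $\alpha,\epsilon>0$ such that, for all $x\ne y$,

$$\mathbb P(\text{some minimizing path from }x\text{ to }y\text{ has at most }\alpha|x-y|\text{ slow edges})\le e^{-\epsilon|x-y|}.\tag{8}$$

Take $|v|$ large. Consider the integers $j$ with $|v|^{1/2}\le2^j\le|v|/2$, and let $J\ge c\ln|v|$ be their number. Let $\mathcal E_j$ be the set of edges with both endpoints in $\{2^j\le|x|\le2^{j+1}\}$. These sets are disjoint, and $|\mathcal E_j|\le C4^j$.

Set $M_e=(\alpha J2^j)^{-1}$ on $\mathcal E_j$, and $M_e=0$ elsewhere. By independence,

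$$\mathbb EU^2=(1-p)\sum_eM_e^2\le C/J.$$

For each $j$, the path $\gamma$ contains a minimizing subpath in $\mathcal E_j$ joining the two boundary spheres. There are at most $C4^j$ choices of endpoints. If every such subpath has at least $\alpha2^j$ slow edges, then $D=0$. Since $D\le1$, (8) gives

$$\mathbb ED\le\sum_jC4^je^{-\epsilon2^j}=O(J^{-1/2}).$$

Lemma 1 and (4) bound $\rho_v$. Summing over $\mathcal B_n$ and using (1) bounds the total rate.

*Part 2.* Let $O_k$ be the set of nodes at distance $k$ reached from the origin by fast paths that move only up and right. If $v\in O_k$, then $A_v=k$. By (4),

$$\sum_{|v|=k}\rho_v\ge\lambda\,\mathbb E|O_k|.$$

For $p>\vec p_c$, the oriented cluster is infinite with positive probability. On that event, $|O_k|/k$ converges almost surely to a positive constant [22]. Fatou's lemma gives $\mathbb E|O_k|\ge ck$ for large $k$. Summing over $k\le n$ and using (1) gives the lower bound. The upper bound holds because there are $O(n^2)$ links into $\mathcal B_n$. ∎

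## Appendix G: Proof of Theorem 5

Every route to $v$ has $m+n-1$ hops. Hence $A_v$ has the law of $m+n-1+X$, where

$$X=\min_{0\le j_1\le\dots\le j_m\le n-1}\ \sum_{i=1}^mX_{i,j_i},$$

and the $X_{i,j}$ are independent with $\mathbb P(X_{i,j}=x)=p\bar p^{\,x}$ for $x\ge0$.

*Part 2.* Starting at the origin, move right whenever the horizontal link is fast, and move up otherwise. By the law of large numbers, $m$ horizontal moves take $(\bar p/p+o(1))m$ vertical moves. If $\beta>\bar p/p$, it follows that $\mathbb P(X=0)\to1$. Then $Q\to1$, and (3) gives $\rho_v\to\lambda$.

*Part 1.* Assume $\beta<\bar p/p$. We estimate $f_{\max}$ in four steps.

**Step 1: The Meixner representation.** The variable $X$ is the total output, by slot $m+n-1$, of the $n$ stores in tandem of [16]. By that paper, it equals the $n$th row length of the Robinson–Schensted–Knuth shape of an $(m+n-1)\times n$ geometric array.

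By the law of this shape [14], $X$ is distributed as the smallest of $n$ particles on $\mathbb N_0$ with joint weight

$$\prod_{i<j}(x_i-x_j)^2\prod_i\omega(x_i),\qquad\omega(x)=\binom{x+m-1}x\bar p^{\,x}.$$

Let $\varphi_j$ be $\sqrt\omega$ times the $j$th orthonormal polynomial for $\omega$. These functions form an orthonormal basis of $\ell^2(\mathbb N_0)$. The particles are determinantal, and their kernel $K$ is the projection onto $\varphi_0,\dots,\varphi_{n-1}$. In particular, $\mathbb P(X=x)\le K(x,x)$. For a unit vector $\varphi$ supported in a finite set $I$,

$$\mathbb P(I\text{ contains no particle})=\det(1-K|_I)\le1-\langle\varphi,K\varphi\rangle=\|(1-K)\varphi\|^2.\tag{9}$$

We use the following classical facts [23] about the chain with birth rate $\bar p(x+m)$ and death rate $x$. Its symmetrized negative generator is

$$(\mathcal H\varphi)(x)=[x+\bar p(x+m)]\varphi(x)-b_x\varphi(x+1)-b_{x-1}\varphi(x-1),$$

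where $b_x=\sqrt{\bar p(x+m)(x+1)}$. It satisfies $\mathcal H\varphi_j=pj\varphi_j$. The transition probabilities satisfy $P_t(x,x)=\sum_je^{-pjt}\varphi_j(x)^2$. With $a=(1-e^{-pt})/p$,

$$\Phi_x(z):=\sum_yP_t(x,y)z^{y-x}=\frac{[1+a(z^{-1}-1)]^x}{[1-\bar pa(z-1)]^{x+m}}.$$

**Step 2: A pointwise bound.** Define $x_*$ and $\zeta$ by

$$\sqrt{\bar p(x_*+m)}-\sqrt{x_*}=\sqrt{pn},\qquad\zeta=\sqrt{\frac{x_*}{\bar p(x_*+m)}}.$$

Since $0<\beta<\bar p/p$, the ratio $x_*/m$ has a positive finite limit, and $\zeta$ has a limit in $(0,1)$. The spectral expansion and Cauchy's formula give

$$K(x,x)\le e^{pnt}P_t(x,x)\le\frac{(1-pa)^{-n}}{2\pi}\int_{-\pi}^{\pi}|\Phi_x(\zeta e^{i\vartheta})|\,d\vartheta.$$

Take $0<a\le m^{-1/3}$. On this circle, the modulus of the numerator of $\Phi_x$ is largest at $\vartheta=0$. For the denominator,

$$|1+\bar pa-\bar pa\zeta e^{i\vartheta}|^2=(1+\bar pa-\bar pa\zeta)^2+2(1+\bar pa)\bar pa\zeta(1-\cos\vartheta).$$

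Thus $|\Phi_x(\zeta e^{i\vartheta})|\le\Phi_x(\zeta)e^{-cma\vartheta^2}$ for all $x\ge0$.

Extend the formula for $\Phi_x(\zeta)$ to real $x$, and expand $\ln[(1-pa)^{-n}\Phi_{x_*}(\zeta)]$ in $a$. The coefficients of $a$ and $a^2/2$ are, respectively,

$$pn+x_*(\zeta^{-1}-1)+\bar p(x_*+m)(\zeta-1)=pn-pn=0,$$

$$p^2n-x_*(\zeta^{-1}-1)^2+\bar p^2(x_*+m)(\zeta-1)^2=p^2n-pn+\bar ppn=0.$$

The remainder is $O(ma^3)=O(1)$. Also $\Phi_x(\zeta)=\Phi_{x_*}(\zeta)e^{(x-x_*)g_a}$, where

$$g_a=a(1-\zeta)(\zeta^{-1}-\bar p)+O(a^2)\in[ca,Ca].$$

Therefore $K(x,x)\le C(ma)^{-1/2}e^{(x-x_*)g_a}$.

Put $\ell=m^{1/3}$ and $x=x_*+s\ell$. Choose $a=1/\ell$ for $s\le0$, and $a=1/(\ell(1+s))$ for $s>0$. This gives

$$\mathbb P(X=x)\le\frac C\ell\begin{cases}e^{cs},&s\le0,\\ \sqrt{1+s},&s>0.\end{cases}\tag{10}$$

**Step 3: Locating $X$.** Let $E(x)=(\sqrt{\bar p(x+m)}-\sqrt x)^2$, so $E(x_*)=pn$. Within distance $o(m)$ of $x_*$, its derivative lies between two negative constants.

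Fix $s>0$ and put $x_1=x_*+s\ell$. Fix a nonzero smooth function $\psi$ supported in $[-1,1]$. Let $\varphi(x)$ be proportional to $\psi((x-x_1)/\ell)$, with unit norm. Its values are $O(\ell^{-1/2})$, and its second differences are $O(\ell^{-5/2})$.

For $|x-x_1|\le\ell+1$, both $b_x$ and $b_{x-1}$ equal $\sqrt{\bar px(x+m)}+O(1)$. Hence

$$(\mathcal H\varphi)(x)=E(x)\varphi(x)+O(m\ell^{-5/2})=E(x_1)\varphi(x)+O(\ell^{1/2}).$$

Outside this range, $\varphi$ and $\mathcal H\varphi$ vanish. Thus $\|(\mathcal H-E(x_1))\varphi\|\le C\ell$, with $C$ independent of $s$ once $m$ is large.

On the range of $1-K$, the eigenvalues of $\mathcal H$ are at least $pn\ge E(x_1)+cs\ell$. Therefore $\|(1-K)\varphi\|\le C/s$, and (9) gives

$$\mathbb P\big(X>x_*+(s+1)\ell\big)\le C/s^2.$$

Summing the first case of (10) controls the lower tail. Hence there is a constant $s_0$ such that, for all large $m$,

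$$\mathbb P(|X-x_*|\le s_0\ell)\ge\tfrac12.$$

**Step 4: The delivery rate.** Some integer $x_0$ in this window has $\mathbb P(X=x_0)\ge c/\ell$. By (4), $\rho_v\ge c\lambda/\ell$.

By Theorem 1, the hazard rate of $X$ is at least $c/\ell$ from $x_0$ onward. Consequently $\mathbb P(X>x_*+C\ell\ln m)\le1/m$ for a large enough $C$. Applying (10) below this point gives $f_{\max}\le C\ell^{-1}\sqrt{\ln m}$. Since $z\ln(e/z)$ increases on $(0,1]$, (4) yields

$$\rho_v\le Cm^{-1/3}(\ln m)^{3/2}.\qquad∎$$
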